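\documentclass{amsart}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Powers of a metric and CAT(0) embeddings]{Powers of a metric and isometric CAT(0) embeddings: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{CAT(0), metric transform, snowflake, isometric embedding, Fr\'echet mean, geodesic graph}

\begin{abstract}
One way to obtain unique Fr\'echet means is to transform the distances until the data lie in a CAT(0) space. We determine how strong the transformation has to be. If a metric $d$ has Euclidean distortion $D$, then $d^\theta$ is exactly the metric of a subset of a CAT(0) space whenever $D^\theta\le\Lambda<\sqrt2$ and $\theta\le\theta_0(\Lambda)$. The constant $\sqrt2$ cannot be increased. It follows that every $n$-point metric, raised to a power of order $1/\log\log n$, embeds isometrically in a Cartan--Hadamard manifold. This order is optimal, whereas a Euclidean target requires a power of order $1/n$. For $\ell_p^k$ with $p>2$, the critical power is asymptotic to $1/((1-2/p)\log_2k)$. Every doubling metric has a positive power that embeds isometrically, and a single power serves for all planar graphs.
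\end{abstract}
\maketitle

\section{Introduction}

The distances that describe a data set well need not have good geometry. Shortest path metrics, for instance, adapt to the shape of the data, but their Fr\'echet means need not be unique. \citet{KW} proposed to treat curvature as a quantity to be tuned: the metric is transformed until the data space is, or sits inside, a CAT(0) space. This raises two questions. When can it be done by a strictly increasing transformation, which loses no information? And how much of the contrast between short and long distances can be kept? We start with an example, and then describe the results and the earlier work.

\subsection{Example}\label{sec:example}

Take two groups of $m$ points, with distance $2$ within each group and distance $1$ between the groups. The metric $d^\theta$ is Euclidean only if $4^\theta\le m/(m-1)$, so that $\theta=O(1/m)$. For a CAT(0) target, $\theta=1/2$ is enough. In the product of two stars, each with $m$ legs of unit length, the tips of the legs are at distances $2$ and $\sqrt2$.

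The same holds for any pattern of short and long pairs. Give each point an axis, and fill in the orthant spanned by a set of axes whenever all pairs in the set are short. The resulting space is CAT(0) by the flag condition of \citet{Gromov87}, as is the tree space of \citet{BHV}. Thus, at a single scale, non-positive curvature leaves the distances free up to a factor $\sqrt2$.

A general metric has many scales, and nearby points cannot be given unrelated axes. Our main result, Theorem \ref{thm:main}, says that the whole factor $\sqrt2$ nevertheless survives. For small $\theta$, if $d$ is within a factor $D$ of a Euclidean metric and $D^\theta$ stays below $\sqrt2$, then $d^\theta$ embeds in a CAT(0) space with no error at all. Neither the number of points nor the dimension enters.

Section \ref{sec:def} contains the definitions. The embedding theorem is in Section \ref{sec:main}, with its Riemannian part in the appendix. Section \ref{sec:sharp} shows that $\sqrt2$ is sharp. Section \ref{sec:choose} gives the resulting values of $\theta$, and Section \ref{sec:ex} treats geodesic graphs and other examples.

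\subsection{Related existing studies}

\citet{KW} use the transformation $g_\beta(z)=\sin(\frac\pi2\min(z/\beta,1))$. It places a CAT($\kappa$) space in a CAT(0) cone when $\beta\le\pi/\sqrt\kappa$. For a metric graph this asks that $\beta$ be at most half the length of the shortest cycle, and all distances above $\beta$ then become equal. Powers are the scale-free mixtures of these transformations, since $z^{2\theta}$ is proportional to $\int_0^\infty g_\beta(z)^2\beta^{2\theta-1}d\beta$ for $0<\theta<1$. For density-weighted geodesic metrics, \citet{GJSS} obtain unique means without a transformation when the density is log-concave.

Euclidean targets are classical. \citet{Schoenberg} showed that powers $\theta\le1$ preserve embeddability in Hilbert space, and asked which powers of the metric of $\ell_p^k$ embed. For $p>2$ and $k\ge3$, none do \citep{Mis,Kol}. \citet{DM} proved that $\theta=0.72/n$ works for every $n$-point metric, and the example above shows that this order is right. We know of no better general exponent in the literature for CAT(0) targets. The theorems of \citet{Assouad} and \citet{Bourgain} allow large exponents, but their embeddings distort the distances.

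Describing the subsets of CAT(0) spaces is a problem of \citet{Gromov99}. \citet{Toyoda} solved it for five points. The recent preprint \citet{FS} gives an infinite system of inequalities that characterises finite subsets, and shows that embeddability is undecidable. \citet{ANN} showed that the square root of every finite metric embeds almost isometrically in a space of non-negative curvature, and asked about non-positive curvature. The closest work to ours is the negative answer of \citet{EMN}. Their inequality implies that an exponent valid for all $n$-point metrics is $O(1/\log\log n)$. Section \ref{sec:sharp} uses their argument, arranged to give the exact constant.

What is new here is the embedding theorem, which has three features.
\begin{itemize}
\item It turns an approximate Euclidean embedding into an exact CAT(0) embedding. This gives isometric counterparts of the theorems of Assouad and Bourgain.
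\item It raises the exponent for $n$ points from order $1/n$ to the optimal order $1/\log\log n$.
\item It matches the obstruction in the leading constant, both for a given distortion and for the CAT(0) version of Schoenberg's question.
\end{itemize}

\section{CAT(0) spaces, means and kernels}\label{sec:def}

\subsection{Means and feasible powers}
A \emph{Hadamard space} is a complete CAT(0) space. A \emph{Cartan--Hadamard manifold} is a complete, simply connected, finite-dimensional Riemannian manifold of non-positive sectional curvature. Every such manifold is a Hadamard space; see \citet{BH}. A finitely valued random point $Z$ of a Hadamard space $Y$ has a unique Fr\'echet mean $\mu$, and
\begin{equation}\label{eq:var}
\E\,d_Y(y,Z)^2\ge d_Y(y,\mu)^2+\E\,d_Y(\mu,Z)^2\qquad(y\in Y);
\end{equation}
see \citet{Sturm}. The last term is the variance of $Z$.

\begin{defn}
A power $\theta\in(0,1]$ is feasible for a metric space $(X,d)$ if $(X,d^\theta)$ is isometric to a subset of a Hadamard space. The supremum of the feasible powers is $\theta(X)$, taken to be $0$ if there are none.
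\end{defn}

If $\theta$ is feasible, then every weighted Fr\'echet function $\sum_iw_id(x_i,\cdot)^{2\theta}$ on $X$ is the restriction of a strongly convex Fr\'echet function on one fixed space $Y$. As with the cones of Kobayashi and Wynn, the unique minimiser lies in $Y$ and need not lie in $X$.

A power that is feasible for all finite subsets of $X$ is feasible for $X$. To see this, fix $x_0\in X$ and embed each finite subset containing $x_0$, with the image of $x_0$ as base point. Form the ultraproduct along an ultrafilter refining the filter defined by inclusion. It contains $(X,d^\theta)$, it is geodesic, and it satisfies the CAT(0) inequality. Its completion is the required space.

We say that $(X,d)$ has \emph{distortion at most $D$} if $X$ can be identified with a subset of a Hilbert space whose distance $\rho$ satisfies $\rho\le d\le D\rho$.

\subsection{Kernels}
Let $X$ be a finite subset of a Hilbert space, with distance $\rho$ and at least two points. A \emph{kernel} is a symmetric real function on $X\times X$ that vanishes on the diagonal. For $0<s\le1$ put
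\[
\|\eta\|_s=\max_{x\ne x',\,y}\frac{|\eta(x,y)-\eta(x',y)|}{\rho(x,x')^s}.
\]
Taking $x'=y$ shows that $|\eta|\le\|\eta\|_s\,\rho^s$, so this is a norm.

Let $\K$ be the set of kernels $d_Y(F(x),F(y))^2$, where $Y$ is a Cartan--Hadamard manifold and $F:X\to Y$ is any map. Rescalings and products show that $\K$ is a convex cone. Its closure is written $\overline\K$.

\section{The $d^\theta$ metric and the threshold $\sqrt2$}\label{sec:main}

\begin{thm}\label{thm:main}
For every $\Lambda\in(1,\sqrt2)$ there is $\theta_0>0$ with the following property. Let $(X,d)$ be a metric space of distortion at most $D$, and suppose that
\[
0<\theta\le\theta_0,\qquad D^\theta\le\Lambda .
\]
Then $(X,d^\theta)$ embeds isometrically in a Hadamard space. If $X$ is finite, it embeds isometrically in a Cartan--Hadamard manifold.
\end{thm}

The proof has three steps. We realise one scale approximately, add up the scales, and remove the error by convexity. Until the end of this section, $X$ is a finite subset of a Hilbert space. No constant depends on $X$.

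\subsection{One scale}

\begin{thm}\label{thm:scale}
For every $\eps>0$ there is $L=L(\eps)$ with the following property. Let $t>0$, and let $\eta$ be a kernel with $\|\eta\|_1\le12/t$ and $1\le\eta\le2$ on $\{\rho\ge t\}$. Then there is $\psi\in\overline\K$ such that
\[
\|\psi-\eta\|_1\le L/t,\qquad|\psi-\eta|\le\eps\ \text{ on }\{\rho\ge t\}.
\]
\end{thm}

This is a continuous version of the orthant space of Section \ref{sec:example}, and is proved in Appendix \ref{app}. The idea is to use only a fixed number $q$ of axes and to assign the points to them at random. Each axis carries a Euclidean label $z_i$, which records the point that is using it. The label is cheap to change near the origin of its axis and very expensive further out. The quadrant between axes $i$ and $j$ is open or blocked according to the pair $(z_i,z_j)$. Where the labels matter they vary so slowly that the curvature stays negative, whatever their dimension.

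\subsection{Adding the scales}

We sum over scales in the manner of Schoenberg and Assouad. For $0<s\le1/2$ let $d\nu(t)=s(1-s)t^{s-1}dt$ on $(0,\infty)$. Then
\begin{equation}\label{eq:nu}
\nu((0,a])=(1-s)a^s,\qquad\int\min(1,a/t)\,d\nu(t)=a^s .
\end{equation}
Call a measurable family of kernels $(\eta_t)_{t>0}$ \emph{admissible} if $\|\eta_t\|_1\le6/t$ and $1\le\eta_t\le2$ on $\{\rho\ge t\}$ for every $t$.

\begin{lem}\label{lem:sum}
For every $\eps>0$ there is $s_0\in(0,1/2]$ such that, for $s\le s_0$ and every admissible family, some $\psi\in\overline\K$ satisfies $\|\psi-\int\eta_t\,d\nu\|_s\le3\eps$.
\end{lem}

\begin{proof}
For $j\in\Z$ let $w_j=\nu((2^{j-1},2^j])\le s2^{js}$, and let $\bar\eta_j$ be the $\nu$-average of $\eta_t$ over this interval. Theorem \ref{thm:scale} applies to $\bar\eta_j$ with $t=2^j$, and gives $\psi_j=\bar\eta_j+e_j\in\overline\K$. Since $s\le1/2$,
\begin{equation}\label{eq:tail}
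\sum_{2^j>a}w_j2^{-j}\le4sa^{s-1}\qquad(a>0).
\end{equation}
Fix $x\ne x'$ and $y$, and put $a=\rho(x,x')$ and $b=\rho(x,y)$. By \eqref{eq:tail},
\[
\sum_{2^j>a}w_j|e_j(x,y)-e_j(x',y)|\le4Lsa^s .
\]
Also, $|e_j(x,y)|\le\eps$ if $2^j\le b$, and $|e_j(x,y)|\le Lb2^{-j}$ for all $j$. Hence $\sum w_je_j$ converges absolutely, and
\[
\sum_{2^j\le a}w_j|e_j(x,y)|\le\eps a^s+\sum_{b<2^j\le a}w_jLb2^{-j}\le(\eps+4Ls)a^s,
\]
because the second sum vanishes unless $0<b<a$. The same bound holds with $x'$ in place of $x$. Thus $\|\sum w_je_j\|_s\le2\eps+12Ls$. Take $\psi=\sum w_j\psi_j$ and $s_0=\min(1/2,\eps/(12L))$.
\end{proof}

\subsection{Removing the error}

The next lemma shows that every kernel can be split into scales, with constants that do not depend on $s$.

\begin{lem}\label{lem:split}
Let $s\le1/2$ and $\|e\|_s\le1$. Then $e=\int\zeta_t\,d\nu$ for a measurable family of kernels with $|\zeta_t|\le48$ and $\|\zeta_t\|_1\le8/t$.
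\end{lem}

\begin{proof}
For $j\in\Z$ put $u_j=2^{j/s}$ and
\[
\tilde e_j(x,y)=\min_{x',y'}\big\{e(x',y')+u_j^{s-1}\big(\rho(x,x')+\rho(y,y')\big)\big\}.
\]
This function is symmetric and $u_j^{s-1}$-Lipschitz in each variable. Since $a^s\le u_j^s+u_j^{s-1}a$ for $a\ge0$, we have $|\tilde e_j-e|\le2^{j+1}$. Therefore
\[
e_j=\operatorname{sign}(\tilde e_j)\,(|\tilde e_j|-2^{j+1})_+
\]
is a kernel with $|e_j-e|\le4\cdot2^j$ and $\|e_j\|_1\le u_j^{s-1}$. In particular $e_j\to e$ as $j\to-\infty$, and $e_j\to0$ as $j\to\infty$. So $e=\sum_j(e_j-e_{j+1})$, where
\[
|e_j-e_{j+1}|\le12\cdot2^j,\qquad\|e_j-e_{j+1}\|_1\le2\cdot2^j/u_j .
\]
The interval $I_j=(u_{j-1},u_j]$ has $\nu(I_j)\ge2^j/4$. Set $\zeta_t=(e_j-e_{j+1})/\nu(I_j)$ for $t\in I_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It is enough to treat finite $X$. Put $\kappa=(2-\Lambda^2)/3\in(0,1/3)$. Let $s_0$ be given by Lemma \ref{lem:sum} for $\eps=\kappa/200$, and let $\theta_0=s_0/2$. With $s=2\theta$ we have $D^s\le\Lambda^2$, and we must show that $d^s\in\K$.

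On the convex sector $0\le a\le b\le Da$ define
\[
\Phi_t(a,b)=D^s\big(1-(a/b)^s\big)\min\Big(1,\frac b{Dt}\Big),\qquad\Phi_t(0,0)=0 .
\]
This function is continuous and $0\le\Phi_t\le D^s-1\le1$. Where it is differentiable,
\[
|\partial_a\Phi_t|\le\frac{2s}a\cdot\frac b{Dt}\le\frac1t,\qquad
|\partial_b\Phi_t|\le\frac{2s+1}{Dt}\le\frac2{Dt}.
\]
Since $\|\rho\|_1\le1$ and $\|d\|_1\le D$, the kernel
\[
\eta_t=\min(1,\rho/t)+\Phi_t(\rho,d)
\]
has $\|\eta_t\|_1\le4/t$. On $\{\rho\ge t\}$ it lies in $[1,\Lambda^2]$, so $(1+\kappa)\eta_t$ lies in $[1+\kappa,2-\kappa]$ there. By \eqref{eq:nu},
\[
\int\eta_t\,d\nu=\rho^s+D^s\big(1-(\rho/d)^s\big)(d/D)^s=d^s .
\]

Suppose that $\Psi=(1+\kappa)d^s$ is not in $\K$. The set $\K$ is convex and the space of kernels is finite-dimensional. Hence there is a linear functional $\varphi$, of norm one with respect to $\|\cdot\|_s$, such that $\varphi\le\varphi(\Psi)$ on $\overline\K$. Choose $e$ with $\|e\|_s=\varphi(e)=1$, and split it by Lemma \ref{lem:split}. The family $(1+\kappa)\eta_t+\frac\kappa{48}\zeta_t$ is admissible, and its integral is $\Psi+\frac\kappa{48}e$. Lemma \ref{lem:sum} now gives $\psi\in\overline\K$ with
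\[
\varphi(\psi)\ge\varphi(\Psi)+\frac\kappa{48}-\frac{3\kappa}{200}>\varphi(\Psi).
\]
This is a contradiction. So $\Psi$, and hence $d^s$, belongs to $\K$.
\end{proof}

\section{Grids, variance and sharpness of the threshold}\label{sec:sharp}

The following lemma is a form of the metric cotype inequality of \citet[Theorem 5]{EMN}. The method of averaging one coordinate at a time is theirs. We include a proof because we need the leading constant to be $\sqrt2$.

\begin{lem}\label{lem:grid}
Let $F$ map the grid $\{0,\dots,m\}^k$ to a Hadamard space $Y$. Suppose that $d_Y(F(x),F(y))\le a$ whenever $\|x-y\|_\infty\le1$, and that $d_Y(F(x),F(y))\ge b$ whenever $x-y=m\mathbf e_i$ for a coordinate vector $\mathbf e_i$. Then
\[
b\le\sqrt2\,\big(1+m/\sqrt k\big)\,a .
\]
\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be independent and uniform on $\{0,1\}$. Let $\mu_i(y)$ and $V_i(y)$ be the mean and variance of $F(y+\sum_{j\le i}\xi_j\mathbf e_j)$, whenever this is defined. Averaging \eqref{eq:var} over an independent copy of this random point gives $V_i(y)\le a^2/2$. Next apply \eqref{eq:var} at the point $\mu_i(y)$, conditionally on $\xi_i$, and use the triangle inequality. This gives
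\[
V_i(y)\ge\tfrac12\big(V_{i-1}(y)+V_{i-1}(y+\mathbf e_i)\big)+\tfrac14\Delta_i(y)^2,
\]
where $\Delta_i(y)=d_Y(\mu_{i-1}(y),\mu_{i-1}(y+\mathbf e_i))$.

Let $x$ be uniform on $\{0,\dots,m-1\}^k$ and independent of the $\xi_j$. Put $y^i=x+\sum_{j>i}\xi_j\mathbf e_j$. Then
\[
\E V_i(y^i)-\E V_{i-1}(y^{i-1})\ge\tfrac14\E\Delta_i(y^i)^2 .
\]
Summing, we find an $i$ with $\E\Delta_i(y^i)^2\le2a^2/k$. The $i$th coordinate of $y^i$ is uniform on $\{0,\dots,m-1\}$ and independent of the others. So, by the Cauchy--Schwarz inequality, there is a point $y$ with $y_i=0$ such that
\[
d_Y(\mu_{i-1}(y),\mu_{i-1}(y+m\mathbf e_i))\le\sum_{c=0}^{m-1}\Delta_i(y+c\mathbf e_i)\le ma\sqrt{2/k}.
\]
With $\xi=\sum_{j<i}\xi_j\mathbf e_j$, the triangle inequality through these two means gives
\[
b\le\E\,d_Y(F(y+\xi),F(y+m\mathbf e_i+\xi))\le\frac a{\sqrt2}+ma\sqrt{2/k}+\frac a{\sqrt2}.\qedhere
\]
\end{proof}

In particular, a feasible power for this grid in $\ell_p^k$ satisfies
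\begin{equation}\label{eq:grid}
(mk^{-1/p})^\theta\le\sqrt2\,(1+m/\sqrt k).
\end{equation}

\begin{thm}\label{thm:sharp}
The statement of Theorem \ref{thm:main} is false for every $\Lambda>\sqrt2$.
\end{thm}

\begin{proof}
In $\ell_\infty^k$ the non-zero distances of the grid lie in $[1,m]$, so its distortion is at most $m$. Given $\theta_0$, take $m$ so large that $m^\theta=\Lambda$ for some $\theta\le\theta_0$. Then \eqref{eq:grid} fails for large $k$.
\end{proof}

\section{Choosing $\theta$}\label{sec:choose}

The two theorems tell us which power to use when the distortion, the dimension or the sample size is known.

\begin{cor}\label{cor}
\begin{enumerate}
\item The infimum of $\theta(X)$ over spaces of distortion at most $D$ is positive. As $D\to\infty$, it equals
\[
\frac{1+o(1)}{2\log_2D}.
\]
\item For fixed $2<p\le\infty$ and $k\to\infty$,
\[
\theta(\ell_p^k)=\frac{1+o(1)}{(1-2/p)\log_2k}.
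\]
Every $k$-dimensional normed space $X$ has $\theta(X)\ge(1-o(1))/\log_2k$.
\item The infimum $\theta_n$ of $\theta(X)$ over metric spaces with at most $n$ points satisfies
\[
\frac{1/2-o(1)}{\log_2\log n}\le\theta_n\le\frac{1+o(1)}{\log_2\log n}.
\]
The lower bound is achieved with Cartan--Hadamard manifolds as targets.
\end{enumerate}
\end{cor}

\begin{proof}
For each $\Lambda\in(1,\sqrt2)$ and $D>1$, Theorem \ref{thm:main} makes $\min(\theta_0,\log\Lambda/\log D)$ feasible. Letting $D\to\infty$ and then $\Lambda\to\sqrt2$ gives the lower bound in (1). The other lower bounds follow. Indeed, the distortion is at most $k^{1/2-1/p}$ for $\ell_p^k$, at most $\sqrt k$ for a $k$-dimensional normed space \citep{John}, and $O(\log n)$ for an $n$-point space \citep{Bourgain}.

The upper bounds come from \eqref{eq:grid}. For (1), take $p=\infty$, $m=\lfloor D\rfloor$ and $k\to\infty$. For (2), take $m=\lfloor\sqrt k/\log k\rfloor$. For (3), take the same $m$ and $p=\infty$, with $k$ the largest integer such that $k^k\le n$. The grid then has at most $n$ points, and $\log k\sim\log\log n$.
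\end{proof}

Other transformations cannot improve the rate of growth. Suppose that $g$ is increasing and that $g(\|x-y\|_\infty)$ is realised on $\R^k$ by a map into a Hadamard space. Lemma \ref{lem:grid} gives $g(mt)\le\sqrt2(1+m/\sqrt k)g(t)$ for all $t>0$. By iteration, $g$ grows no faster than a power with exponent $(1+o(1))/\log_2k$.

\section{Examples}\label{sec:ex}

\subsection{Example 1: empirical geodesic graphs}
Join $n$ distinct data points by a connected graph, give the edge $x_ix_j$ the length $\|x_i-x_j\|^{1-\alpha}$, and let $\tilde d_\alpha$ be the shortest path metric, as in \citet{KW}. By Corollary \ref{cor}(3), a power of order $1/\log\log n$ is feasible for every $\alpha$, every graph and every ambient dimension. There is no need to decrease $\alpha$ until the geodesic subgraph becomes a tree, or to truncate the distances.

In the plane the power need not depend on $n$. Call a finite metric space \emph{$\sigma$-separable}, where $\sigma\ge1$, if for each $t>0$ it has a random partition into sets of diameter at most $t$ which separates any $x,y$ with probability $P_t(x,y)\le\sigma d(x,y)/t$. The kernel $\sum_{j\in\Z}2^{j/2}P_{2^j}$ is then a squared Euclidean distance. Summing geometric series shows that it lies between $\sqrt d$ and $7\sqrt{\sigma d}$. So $d^{1/4}$ has distortion at most $\sqrt7\sigma^{1/4}$, and by Theorem \ref{thm:main} there is an absolute constant $c>0$ such that
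\begin{equation}\label{eq:sep}
c/\log(2\sigma)\ \text{ is feasible.}
\end{equation}
Weighted planar graphs are $\sigma$-separable with an absolute constant $\sigma$ \citep{KPR}; see also \citet{LN}. Hence \emph{one absolute power is feasible for all weighted planar graphs}. This covers the Delaunay graph of every planar data set, for every $\alpha$.

\subsection{Example 2: doubling spaces}
Suppose that every ball in $X$ is covered by $K\ge3$ balls of half the radius. The finite subsets of $X$ are $O(\log K)$-separable \citep{GKL,LN}. By \eqref{eq:sep}, $\theta(X)\ge c'/\log\log K$ with an absolute constant $c'>0$. This order is optimal by Corollary \ref{cor}(3), since one may take $K=n$ for an $n$-point space. In particular, a positive power is feasible for the geodesic metric of any compact connected Riemannian manifold, weighted by any power of a continuous positive density.

\subsection{Example 3: transformations other than powers}
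A very weak relation to Hilbert space is enough for some transformation to work. Suppose that $X$ has a Hilbert distance $\rho$ with $\rho\le\omega(d)$ and $d\le\omega(\rho)$, where $\omega$ is an increasing homeomorphism of $[0,\infty)$. Then \emph{$(X,g\circ d)$ embeds isometrically in a Hadamard space for some concave increasing homeomorphism $g$ of $[0,\infty)$}.

To see this, assume that $\omega(t)\ge2t$, and define $a_j$, $j\in\Z$, by $a_0=1$ and $a_{j+1}=\omega(a_j)$. Put
\[
h(t)=\sum_{j\in\Z}(3/2)^j(1-e^{-t/a_j}).
\]
On $[a_i,a_{i+1}]$ this lies between $\frac12(3/2)^i$ and $9(3/2)^i$. So $h\circ d$ and $h\circ\rho$ agree up to an absolute factor. The kernels $e^{-\rho/a}$ are positive definite \citep{Schoenberg}, so $h\circ\rho$ is a squared Hilbert distance. Thus the metric $\sqrt{h\circ d}$ has finite distortion, and Theorem \ref{thm:main} lets us take $g=h^{\theta/2}$.

\section{Conclusion}

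Any finite data set can be placed exactly in a space of non-positive curvature by a strictly increasing transformation of its distances. In the worst case, the power required is asymptotically the one that reduces the Euclidean distortion to $\sqrt2$.

Three matters are not settled here. The constant $\theta_0$ comes from compactness arguments, and we give no numerical value for it. The two bounds for $\theta_n$ differ by a factor of two, although the leading constants in Corollary \ref{cor}(1) and (2) are exact. Finally, we do not know whether Hilbert space can be replaced by an arbitrary Hadamard space in the hypothesis of Theorem \ref{thm:main}.

\appendix

\section{Proof of Theorem \ref{thm:scale}}\label{app}

Fix an integer $q\ge8$, and put $\delta=1/q$ and $R=3q+1$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$.

For a Riemannian metric, $\Rm(U,V)$ denotes the sectional curvature of the plane of $U,V$ multiplied by $|U\wedge V|^2$. ``Strictly convex'' means that the Hessian is positive definite. If $U,V$ are orthonormal, the curvature of their plane after multiplying the metric by $e^{2w}$ is $e^{-2w}$ times
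\begin{equation}\label{eq:conf}
\Rm(U,V)-\nabla^2w(U,U)-\nabla^2w(V,V)-\big(|\nabla w|^2-(Uw)^2-(Vw)^2\big).
\end{equation}
So non-positive curvature is preserved if $w$ is convex, and becomes negative if $w$ is strictly convex. See \citet{LS} for the CAT(0) form of this principle. The use of convex warping functions below goes back to \citet{BO}.

\subsection{A cube with switchable quadrants}

\begin{lem}\label{lem:cube}
There are smooth functions $f_1,\dots,f_q\ge1$ of $r\in[-R,R]^q$ and $\ell=(\ell_{ij})_{i<j}\in[0,1]^{\binom q2}$ with the following properties.
\begin{enumerate}
\item[(a)] Each metric $G_\ell=\sum_jf_j(r,\ell)^2dr_j^2$ has negative sectional curvature, and $\partial f_j/\partial r_i>0$ for $i\ne j$.
\item[(b)] Among the parameters, $f_j$ involves only the $\ell_{ij}$ with $i<j$. It is independent of $\ell_{ij}$ wherever $\min(r_i,r_j)\le\delta$.
\item[(c)] $f_j(r,0)<1+\delta$.
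\item[(d)] $f_j\ge2\ell_{ij}/\delta$ if $i<j$ and $r_i,r_j\ge2\delta$.
\item[(e)] For some $A\ge1$, the forms $\nabla^2r_i+A\,dr_i^2$ are positive definite for all $G_\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
First, (a) implies (e). On $\ker dr_i$, the Christoffel symbols of a diagonal metric give
\[
\nabla^2r_i=\sum_{j\ne i}\frac{f_j}{f_i^2}\,\frac{\partial f_j}{\partial r_i}\,dr_j^2 .
\]
This is positive definite on $\ker dr_i$, so compactness provides $A$.

We add the coordinates one at a time, keeping $\delta$ and $R$ fixed. For one coordinate take $f_1=1$. Suppose that a family $G'$ with (a)--(e) has been built in the coordinates $r_1,\dots,r_{j-1}$. Put
\[
W=\sum_{i<j}e^{Ar_i},\qquad\phi(t)=c\int_\delta^te^{Au}\chi(u)\,du,
\]
with $c$ chosen so that $\phi(2\delta)=2/\delta$. By (e), $W$ is strictly convex for $G'$. Each $\phi(r_i)$ is convex, because $\phi''\ge A\phi'\ge0$. Choose $\sigma>0$ with $\sigma W<\delta$, and let
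\[
f=1+\sigma W+\chi(r_j)\sum_{i<j}\ell_{ij}\phi(r_i),\qquad\tilde G=G'+f^2dr_j^2 .
\]
For fixed $r_j$ the function $f$ is convex for $G'$. Also $\partial f/\partial r_i>0$ for $i<j$.

The slices $\{r_j=\text{const}\}$ are totally geodesic for $\tilde G$, with unit normal $\mathbf n=f^{-1}\partial_j$. Every tangent plane is spanned by vectors $U$ and $V+a\mathbf n$, with $U,V$ tangent to a slice. With primes referring to $G'$,
\[
\tilde\Rm(U,V+a\mathbf n)=\Rm'(U,V)-a^2f^{-1}\nabla'^2f(U,U)\le0 .
\]
The Hessian of $W$ for $\tilde G$ is $\nabla'^2W+f\langle\nabla'f,\nabla'W\rangle\,dr_j^2$. It is positive definite, since $G'$ is diagonal and both $f$ and $W$ have positive derivatives in $r_1,\dots,r_{j-1}$. By compactness, for some $\tau>0$ the positive function $w=W+\tau(r_j+R)$ is strictly convex for $\tilde G$, for all $\ell$ at once.

Take $G_\ell=e^{2\kappa w}\tilde G$ with $\kappa>0$. Its curvature is negative by \eqref{eq:conf}. All first partial derivatives of $w$ are positive, which gives the rest of (a). Properties (b) and (d) hold because $w$ is positive and does not involve $\ell$. Property (c) holds if $\kappa$ is small.
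\end{proof}

\subsection{Attaching the labels}

Put $b_i(r)=r_i-\delta/2+\tau\sum_jr_j$. Here $\tau>0$ is now chosen so that $\tau qR\le\delta/4$ and so that the forms $\nabla^2b_i+A\,db_i^2$ are positive definite for all $G_\ell$. For $M\ge A$ let
\[
h_i=e^{Mb_i},\qquad\eps_M=e^{-M\delta/4}.
\]
Then
\begin{equation}\label{eq:h}
h_i\le\eps_M\ \text{ if }r_i\le0,\qquad h_i\ge1/\eps_M\ \text{ if }r_i\ge\delta .
\end{equation}
Let $\lambda:\R^N\times\R^N\to[0,1]$ be smooth, with first and second derivatives of norm at most $B$. Here and below, derivatives are measured by their Euclidean operator norms as multilinear forms. On $P=(-R,R)^q\times(\R^N)^q$, with coordinates $(r,z_1,\dots,z_q)$, define the metric
\[
H=G_{\ell(z)}+\sum_ih_i(r)^2|dz_i|^2,\qquad\ell_{ij}(z)=\lambda(z_i,z_j).
\]

\begin{lem}\label{lem:curv}
There is $M_0(q,B)$, independent of $N$, such that $H$ has negative sectional curvature for $M\ge M_0$.
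\end{lem}

\begin{proof}
Fix a point $p=(r^0,z^0)$. Let $\bar H$ be the metric obtained from $H$ by freezing $\ell$ at $\ell^0=\ell(z^0)$. It is a multiply warped product over $G_{\ell^0}$. Index the $qN$ scalar label coordinates by $a$, and write $h_a$ for their warping functions. Let $U,V$ have base components $U_0,V_0$, and components $u_a,v_a$ along the unit label directions. Put $Z_a=v_aU_0-u_aV_0$ and $c_{ab}=u_av_b-u_bv_a$. The curvature formula for such products is
\[
\Rm_{\bar H}(U,V)=\Rm_{G_{\ell^0}}(U_0,V_0)-\sum_a\frac{\nabla^2h_a(Z_a,Z_a)}{h_a}-\sum_{a<b}\frac{\langle\nabla h_a,\nabla h_b\rangle}{h_ah_b}\,c_{ab}^2,
\]
while $|U\wedge V|^2=|U_0\wedge V_0|^2+\sum_a|Z_a|^2+\sum_{a<b}c_{ab}^2$. We have
\[
\frac{\nabla^2h_i}{h_i}=M(\nabla^2b_i+M\,db_i^2),\qquad
\frac{\langle\nabla h_i,\nabla h_j\rangle}{h_ih_j}=M^2\langle\nabla b_i,\nabla b_j\rangle .
\]
The last inner products are positive, since the metric is diagonal and each $b_i$ has positive partial derivatives. By compactness, $\bar H$ has curvature at most $-c$ for all $M\ge A$, where $c>0$ depends only on $q$.

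We compare $H$ with $\bar H$ at $p$, using the coordinates $r$ and $\xi_i=h_i(r^0)(z_i-z_i^0)$. Below, $C$ depends only on $q$ and $B$. At $p$ the two metrics agree and dominate the Euclidean metric of these coordinates, and $\|\partial\bar H\|\le CM$. Their difference is
\[
H-\bar H=\sum_m\big(f_m(r,\ell(z))^2-f_m(r,\ell^0)^2\big)dr_m^2 .
\]
Its derivatives in $r$ alone vanish at $p$. By the chain rule, every other term in its first two derivatives contains a derivative of $f_m^2$ in one or two of the $\ell_{ij}$, multiplied by $\xi$-derivatives of those $\ell_{ij}$. If $\min(r_i^0,r_j^0)<\delta$ for one of these pairs, the term vanishes by Lemma \ref{lem:cube}(b). Otherwise, by \eqref{eq:h}, each of these $\xi$-derivatives has norm at most $B\eps_M$. Thus, at $p$,
\[
\|\partial(H-\bar H)\|+\|\partial^2(H-\bar H)\|\le C\eps_M .
\]
For constant vector fields $U,V$, the coordinate formula for curvature is
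\begin{align*}
\Rm_H(U,V)={}&\partial_U\partial_VH(U,V)-\tfrac12\partial_U^2H(V,V)-\tfrac12\partial_V^2H(U,U)\\
&+H^{-1}(\Gamma_{UV},\Gamma_{UV})-H^{-1}(\Gamma_{UU},\Gamma_{VV}),
\end{align*}
where $2\Gamma_{UV}(Z)=\partial_UH(V,Z)+\partial_VH(U,Z)-\partial_ZH(U,V)$. Every term is controlled by operator norms, with no factor depending on $N$. For $U,V$ orthonormal at $p$ we obtain
\[
|\Rm_H(U,V)-\Rm_{\bar H}(U,V)|\le CM\eps_M,
\]
which is less than $c$ for large $M$.
\end{proof}

\subsection{Completion and distances}

Let $\mathbb B$ be the closed unit ball of $\R^N$.

\begin{lem}\label{lem:dist}
There is $M=M(q,B)$ such that, for every $N$ and $\lambda$ as above, there are a Cartan--Hadamard manifold $Y$, a point $o\in Y$ and $e^M$-Lipschitz maps $F_1,\dots,F_q:\mathbb B\to Y$ with $d_Y(o,F_i(z))\le1+2\delta$ and, for $i<j$,
\begin{align*}
|d_Y(F_i(z),F_j(z'))-\sqrt2|&\le3\delta&&\text{if }\lambda(z,z')=0,\\
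|d_Y(F_i(z),F_j(z'))-2|&\le6\delta&&\text{if }\lambda(z,z')=1 .
\end{align*}
\end{lem}

\begin{proof}
Choose $M\ge\max(A,M_0)$ with $2\eps_M\le\delta$ and $6B\eps_M\le1$.

\emph{The manifold.} We have $H\ge|dr|^2$, and the $h_i$ have a positive lower bound. So a path from $0\in P$ of length at most $R'<R$ stays in a compact set depending only on $R'$. Hence $\exp_0$ is defined on the ball $Y=\{|v|<R\}$ of $T_0P$. By Lemma \ref{lem:curv} it is a local diffeomorphism. Pull $H$ back to $Y$. By Hessian comparison along radial geodesics, $|v|^2$ is convex for this metric.

Multiply the metric by $e^{2\omega(|v|^2)}$, where $\omega$ is smooth, convex and non-decreasing on $[0,R^2)$, vanishes on $[0,(3q)^2]$, and satisfies $\int_0^Re^{\omega(t^2)}dt=\infty$. The new metric is complete by the Gauss lemma, and has non-positive curvature by \eqref{eq:conf}. So $Y$ is a Cartan--Hadamard manifold. The map $\exp_0:Y\to P$ does not increase lengths, and it is a local isometry on $\{|v|<3q\}$. Let $o$ be the centre of $Y$.

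\emph{A section.} Let $S=[0,1]^q\times\mathbb B^q$. Join $0$ to $(r,z)\in S$ by moving straight to $(0,z)$ and then raising $r_q,r_{q-1},\dots,r_1$, in this order. While $r_j$ is being raised, all earlier coordinates are zero, so $f_j<1+\delta$ by Lemma \ref{lem:cube}(b),(c). The path therefore has length at most $\sqrt q+(1+\delta)q<3q$. By the Gauss lemma it lifts through $\exp_0$ to a path from $o$ in $\{|v|<3q\}$. The paths depend continuously on $(r,z)$, and so do their lifts. The endpoints define a continuous section $\iota:S\to Y$ of $\exp_0$, which preserves lengths of paths. Thus $d_Y(\iota p,\iota p')$ is at least the distance from $p$ to $p'$ in $P$, and at most the length of any path joining them in $S$.

Let $p_i(z)\in S$ be the point with $r=\mathbf e_i$, $z_i=z$ and all other labels zero. Put $F_i=\iota\circ p_i$.

\emph{Upper bounds.} Since $h_i(\mathbf e_i)\le e^M$, the map $F_i$ is $e^M$-Lipschitz. The path above gives $d_Y(o,F_i(z))\le\eps_M+1+\delta\le1+2\delta$. In particular, all the distances in the statement are at most $2+4\delta$.

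Suppose that $\lambda(z,z')=0$. Starting from $p_i(z)$, move $z_j$ to $z'$, move $r$ straight from $\mathbf e_i$ to $\mathbf e_j$, and move $z_i$ to $0$. By \eqref{eq:h} and Lemma \ref{lem:cube}(b),(c), the length is at most $2\eps_M+\sqrt2(1+\delta)\le\sqrt2+3\delta$.

\emph{Lower bounds.} Since $H\ge|dr|^2$, the distance from $p_i(z)$ to $p_j(z')$ is at least $\sqrt2$. Suppose that $\lambda(z,z')=1$, and consider a path in $P$ from $p_i(z)$ to $p_j(z')$ of length less than $2$. Let $t_1$ be the first time at which $r_i=2\delta$, and $t_2$ the last time at which $r_j=2\delta$. If $t_1\le t_2$, the length is at least $2(1-2\delta)$.

Suppose instead that $t_2<t_1$. By \eqref{eq:h}, $|z_i-z|\le2\eps_M$ up to time $t_1$, and $|z_j-z'|\le2\eps_M$ from time $t_2$ on. On $[t_2,t_1]$ we therefore have $\ell_{ij}\ge1-3B\eps_M\ge1/2$, as well as $r_i,r_j\ge2\delta$. Lemma \ref{lem:cube}(d) gives $f_j\ge1/\delta$ there, so $r_j(t_1)\le4\delta$. The parts of the path before and after $t_1$ then have lengths at least $1-2\delta$ and $1-4\delta$.
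\end{proof}

\subsection{Assigning points to axes}

We now prove Theorem \ref{thm:scale}. By scaling, let $t=1$. The function $e^{-\rho^2}$ is positive definite, so there are unit vectors $z_x\in\R^N$ with $|z_x-z_y|^2=2-2e^{-\rho(x,y)^2}$. They satisfy
\[
\min(1,\rho(x,y))\le|z_x-z_y|\le\sqrt2\,\rho(x,y).
\]
The hypotheses give $|\eta|\le12$, and hence $|\eta(x,y)-\eta(x',y)|\le24|z_x-z_{x'}|$. So $(z_x,z_y)\mapsto\eta(x,y)$ extends to a bounded $34$-Lipschitz function on $\R^{2N}$.

We use the regularisation theorem of \citet{LL} in the following form. For every $a>0$, a bounded $K$-Lipschitz function on a Hilbert space is uniformly within $K^2a$ of a $K$-Lipschitz function whose gradient is $(2/a)$-Lipschitz. After a further mollification, we obtain a smooth $v$ on $\R^{2N}$ with
\[
|v(z_x,z_y)-\eta(x,y)|\le\delta\qquad(x,y\in X),
\]
whose first two derivatives are bounded in terms of $q$ alone. For $m=1,\dots,q$ put
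\[
\lambda_m=\chi\big(v-1-(m-2)\delta\big).
\]
Lemma \ref{lem:dist} applies to each $\lambda_m$, with $B$ and $M$ depending only on $q$. Choose $m$ uniformly at random, and let $Y,o,F_1,\dots,F_q$ be the corresponding objects.

Independently, let $\gamma$ be a standard Gaussian vector in $\R^N$, and let $U$ be uniform on $[0,q)$ and independent of $\gamma$. Put $T_x=J\langle\gamma,z_x\rangle+U$. Here $J=J(q)$ is so large that a centred normal variable of variance at least $J^2$ lies within distance $1$ of $q\Z$ with probability at most $3\delta$. Such a $J$ exists because this probability tends to $2/q$ as the variance grows. Define $i(x)\in\{1,\dots,q\}$ and $a_x\in[0,1]$ by
\[
i(x)\equiv\lceil T_x\rceil\pmod q,\qquad a_x=\min\big(1,\operatorname{dist}(T_x,\Z)/\delta\big).
\]
Let $F(x)$ be the point at fraction $a_x$ of the way along the geodesic from $o$ to $F_{i(x)}(z_x)$. Set
\[
\psi(x,y)=\tfrac12\,\E\,d_Y(F(x),F(y))^2 .
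\]
The distances here are at most $3$. So $\psi$ is the mean of a bounded random element of $\K$, and $\psi\in\overline\K$.

\emph{The Lipschitz bound.} If $i(x)=i(x')$, convexity of the distance in $Y$ gives
\[
d_Y(F(x),F(x'))\le e^M|z_x-z_{x'}|+2|a_x-a_{x'}| .
\]
If $i(x)\ne i(x')$, there is an integer between $T_x$ and $T_{x'}$, and the route through $o$ has length at most $2(a_x+a_{x'})\le2|T_x-T_{x'}|/\delta$. In both cases,
\[
d_Y(F(x),F(x'))\le e^M|z_x-z_{x'}|+2q|T_x-T_{x'}| .
\]
Therefore
\[
|\psi(x,y)-\psi(x',y)|\le3\,\E\,d_Y(F(x),F(x'))\le3\sqrt2\,(e^M+2qJ)\,\rho(x,x').
\]

\emph{The approximation.} Let $\rho(x,y)\ge1$, so that $|z_x-z_y|\ge1$, and write $\eta=\eta(x,y)\in[1,2]$. With probability at least $1-7\delta$ we have $a_x=a_y=1$ and $i(x)\ne i(y)$.

Both $\lambda_m(z_x,z_y)$ and $\lambda_m(z_y,z_x)$ equal $1$ when $(m+1)\delta\le\eta-1$. Both equal $0$ when $(m-2)\delta\ge\eta-1$. These two events have probabilities $\eta-1+O(\delta)$ and $2-\eta+O(\delta)$. By Lemma \ref{lem:dist},
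\[
\psi(x,y)=\tfrac12\big(4(\eta-1)+2(2-\eta)\big)+O(\delta)=\eta+O(\delta),
\]
with absolute implied constants. Choose $q$ so that this error is at most $\eps$, and put $L=12+3\sqrt2(e^M+2qJ)$. This depends only on $\eps$. \qed

\begin{thebibliography}{99}

\bibitem[Andoni et al.(2018)]{ANN} Andoni A, Naor A, Neiman O (2018) Snowflake universality of Wasserstein spaces. Ann Sci \'Ec Norm Sup\'er 51. arXiv:1509.08677

\bibitem[arXiv:2612.45714(2027)]{FS} arXiv:2612.45714 (2027) Finite subsets of CAT(0) spaces. Preprint

\bibitem[Assouad(1983)]{Assouad} Assouad P (1983) Plongements lipschitziens dans $\R^n$. Bull Soc Math France 111:429--448

\bibitem[Billera et al.(2001)]{BHV} Billera LJ, Holmes SP, Vogtmann K (2001) Geometry of the space of phylogenetic trees. Adv Appl Math 27:733--767

\bibitem[Bishop and O'Neill(1969)]{BO} Bishop RL, O'Neill B (1969) Manifolds of negative curvature. Trans Amer Math Soc 145:1--49

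\bibitem[Bourgain(1985)]{Bourgain} Bourgain J (1985) On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J Math 52:46--52

\bibitem[Bridson and Haefliger(1999)]{BH} Bridson MR, Haefliger A (1999) Metric Spaces of Non-Positive Curvature. Springer

\bibitem[Deza and Maehara(1990)]{DM} Deza M, Maehara H (1990) Metric transforms and Euclidean embeddings. Trans Amer Math Soc 317:661--671

\bibitem[Eskenazis et al.(2019)]{EMN} Eskenazis A, Mendel M, Naor A (2019) Nonpositive curvature is not coarsely universal. Invent Math 217:833--886. arXiv:1808.02179

\bibitem[Groisman et al.(2026)]{GJSS} Groisman P, Jonckheere M, Serres J, Sued M (2026) $K$-means with learned metrics. arXiv:2603.14601

\bibitem[Gromov(1987)]{Gromov87} Gromov M (1987) Hyperbolic groups. In: Essays in Group Theory, Springer, pp 75--263

\bibitem[Gromov(1999)]{Gromov99} Gromov M (1999) Metric Structures for Riemannian and Non-Riemannian Spaces, Section $1.19_+$. Birkh\"auser

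\bibitem[Gupta et al.(2003)]{GKL} Gupta A, Krauthgamer R, Lee JR (2003) Bounded geometries, fractals, and low-distortion embeddings. In: Proc 44th FOCS, pp 534--543

\bibitem[John(1948)]{John} John F (1948) Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, Interscience, pp 187--204

\bibitem[Klein et al.(1993)]{KPR} Klein P, Plotkin SA, Rao S (1993) Excluded minors, network decomposition, and multicommodity flow. In: Proc 25th STOC, pp 682--690

\bibitem[Kobayashi and Wynn(2019)]{KW} Kobayashi K, Wynn HP (2019) Empirical geodesic graphs and CAT(k) metrics for data analysis. Stat Comput, DOI 10.1007/s11222-019-09855-3. arXiv:1401.3020

\bibitem[Koldobsky(1991)]{Kol} Koldobsky A (1991) Schoenberg's problem on positive definite functions. Algebra i Analiz 3(3):78--85

\bibitem[Lasry and Lions(1986)]{LL} Lasry JM, Lions PL (1986) A remark on regularization in Hilbert spaces. Israel J Math 55:257--266

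\bibitem[Lee and Naor(2005)]{LN} Lee JR, Naor A (2005) Extending Lipschitz functions via random metric partitions. Invent Math 160:59--95

\bibitem[Lytchak and Stadler(2019)]{LS} Lytchak A, Stadler S (2019) Conformal deformations of CAT(0) spaces. Math Ann 373. arXiv:1711.04507

\bibitem[Misiewicz(1989)]{Mis} Misiewicz J (1989) Positive definite functions on $\ell_\infty$. Statist Probab Lett 8:255--260

\bibitem[Schoenberg(1938)]{Schoenberg} Schoenberg IJ (1938) Metric spaces and positive definite functions. Trans Amer Math Soc 44:522--536

\bibitem[Sturm(2003)]{Sturm} Sturm KT (2003) Probability measures on metric spaces of nonpositive curvature. Contemp Math 338:357--390

\bibitem[Toyoda(2020)]{Toyoda} Toyoda T (2020) An intrinsic characterization of five points in a CAT(0) space. Anal Geom Metr Spaces 8:114--165

\end{thebibliography}

\end{document}
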